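\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hD}{\widehat\Delta}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{\textbf{Smooth Adaptive Randomization and the\\ Exact Threshold for Selection Bias}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
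An adaptive trial is randomized so that whoever enrols the patients cannot bias the comparison. \citet{KDB} computed the cost of this precaution, in exposure to the inferior treatment, when the assignment probability is a smooth function $G$ of the estimated contrast. We ask how much protection it provides. A recruiter sees the whole history and may shift the prognosis of each patient by at most $\eta$ before the assignment is drawn. For the logistic rule with scale $c$, we show that the estimated contrast is strongly consistent against every recruiter if $\eta/c<\ell_*$, whereas a deterministic recruiter makes it oscillate forever if $\eta/c>\ell_*$. The constant $\ell_*\approx2.76$ is given by an explicit formula. It does not depend on the treatment effect, the error distribution, the initial sample size, or the number of treatments. It follows that, among all smooth links that resist every recruiter at every effect size $\Delta$, the infimum of the limiting inferior proportion is exactly $1/(1+e^{\ell_*\Delta/\eta})$. We also identify the worst-case exponent of convergence below the threshold. Root-$n$ inference breaks down at a second and strictly smaller threshold. Between the two, the assignments can be asymptotically fair coin tosses while the Wald test rejects a true null hypothesis with probability tending to one along almost all sample sizes.
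\end{abstract}

\section{Introduction}

A response-adaptive trial leaves part of each assignment to chance, and some patients receive the worse treatment as a result. The usual justification is that the person who enrols the patients cannot then steer the good risks into one arm. To judge this bargain, one needs to know both what the randomization costs and what it prevents.

The mathematical study of selection bias begins with \citet{BlackwellHodges} and \citet{Efron}. An investigator guesses the next assignment and chooses a patient accordingly, and a design is scored by the number of correct guesses. \citet{Proschan} translated such guessing into type I error for permuted blocks. For response-adaptive designs, \citet[Section 5]{Zhang} reviews the corresponding index. Among designs with given limiting proportions, it is smallest for those whose assignment probabilities converge. The index is computed for responses that the investigator has not influenced.

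\citet{BandyopadhyayBiswas} introduced the rule that assigns treatment $0$ with probability $G(\hD_n)$, where $\hD_n$ is the difference of the sample means and $G$ is a symmetric distribution function. \citet{KDB} proposed it as a remedy for the predictability of deterministic allocation. For i.i.d.\ responses with mean difference $\Delta>0$, they proved that $\hD_n\to\Delta$, that the inferior treatment receives the limiting proportion $G(-\Delta)$, and that Wald inference is valid. They interpret this exposure as the price of concealment. Their model contains no recruiter, so it places no limit on how steep $G$ may be.

A related literature concerns time trends. Trends are known to bias response-adaptive trials and to inflate their type I error \citep{SimonSimon,Villar,Robertson}. The limit theorems known to us for heterogeneous responses impose conditions under which the heterogeneity dies out \citep{BaiHu,DuanHu}. In bandit theory, an arbitrary shift common to all arms is handled by changing the estimator and the algorithm \citep{Krishnamurthy}. None of these results covers the ordinary rule under persistent selection, which leads to our question.

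\medskip
\noindent\emph{How strongly may a recruiter select patients before the rule $G(\hD_n)$ ceases to estimate the treatment effect, and how much inferior exposure is needed to prevent this?}
\medskip

One might expect no limit at all. If the assignment probability converges, both arms receive the same mix of patients, and the selection cancels from the contrast. However, a chance error in $\hD_n$ moves the assignment probability, the recruiter can convert that movement into bias, and the bias moves the probability again. We show that this loop is a damped oscillator on the time scale $\log n$, and that the recruiter controls the damping. Whether errors die out depends on the product $\ell$ of the selection strength and the slope of the log-odds of $G$.

Our contributions are the following. We construct a function $\mu(\ell)$ that measures the fastest possible amplification, and we find the solution $\ell_*$ of $\mu(\ell)=1$ explicitly. For every smooth link, we prove that a deterministic recruiter destroys convergence almost surely when $\ell>\ell_*$. For the logistic link, we prove that no recruiter can do so when $\ell<\ell_*$, however adaptive the recruiter and however poor the start of the trial. Together these results give the exact trade-off between exposure and protection over all smooth links. We also show that the worst-case error exponent is $\max\{\mu(\ell),1/2\}-1$, which produces a second threshold for inference. To our knowledge, no sharp threshold of this kind was known for a smooth response-adaptive rule.

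Several of our tools have a history. The approximation of extremal growth by periodic products follows the idea of \citet{BergerWang}, and worst-case switching laws are a classical subject in absolute stability \citep{Margaliot}. The non-convergence argument is in the spirit of \citet{Pemantle}. The consistency proof combines the differential equation method \citep{Benaim} with contraction along paths \citep{LohmillerSlotine}. The mechanism is a form of parametric resonance, which \citet{Baelde} recently studied in a different learning system.

The next section sets out the model. Section~\ref{sec:exponent} solves the underlying deterministic problem, and Section~\ref{sec:two} proves the main results. Sections~\ref{sec:annealed} and~\ref{sec:multi} cover annealed and multi-treatment rules. Section~\ref{sec:inference} turns to inference, and Section~\ref{sec:conclusion} lists what remains open. We write $\Phi$ for the standard normal distribution function. The letters $C,C_1,C_2,c_0,c_1$ denote positive deterministic constants, whose values may change.

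\section{Preliminaries: Model and Notations}\label{sec:model}

Let $\F_n$ contain the assignments and responses of the first $n$ patients, together with anything else the recruiter knows before the next assignment. Patient $n$ receives treatment $A_n\in\{0,1\}$ and has response
\[
 Y_n=\theta_{A_n}+b_n+\varepsilon_n .
\]
The prognosis $b_n$ is chosen by the recruiter. A \emph{strategy of strength $\eta>0$} is any sequence such that $b_n$ is $\F_{n-1}$-measurable and $|b_n|\le\eta$. A deterministic strategy is a bounded time trend. The effect $\Delta=\theta_0-\theta_1$ is the same for every patient and may be any real number.

\begin{assumption}[Errors]\label{ass:errors}
Given $\F_{n-1}$ and $A_n$, the error $\varepsilon_n$ has mean zero, variance at least $\sigma^2>0$, and fourth moment at most $K<\infty$.
\end{assumption}

Let $N_{j,n}$ and $\widehat\theta_{j,n}$ be the size and the sample mean of arm $j$, and put $\hD_n=\widehat\theta_{0,n}-\widehat\theta_{1,n}$. Write $I_n=\ind\{A_n=0\}$ and $p_n=\Prob(A_{n+1}=0\mid\F_n)$. Each arm first receives $m_0\ge1$ patients in a fixed order. Afterwards,
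\begin{equation}\label{eq:rule}
 p_n=G(\hD_n),\qquad n\ge2m_0 .
\end{equation}

\begin{assumption}[Smooth link]\label{ass:link}
The function $G$ is a twice continuously differentiable distribution function with $G(-x)=1-G(x)$ and $0<G<1$.
\end{assumption}

Both assumptions are in force throughout. Except in Corollary~\ref{cor:frontier}, we also take $G'(\Delta)>0$. Put
\[
 \pi_0=G(\Delta),\qquad \pi_1=G(-\Delta),\qquad
 \lambda=\frac{G'(\Delta)}{\pi_0\pi_1},\qquad \ell=\eta\lambda .
\]
For the logistic link $G(x)=1/(1+e^{-x/c})$, we have $\ell=\eta/c$ at every $\Delta$. The consistency event is $\Con=\{\hD_n\to\Delta\}$. Bars denote averages over the first $n$ patients.

We use standard martingale results from \citet{HallHeyde}. In particular, a martingale whose increments have uniformly bounded variances is almost surely $o(n^\gamma)$ for every $\gamma>1/2$. We call this the martingale strong law.

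\section{The Amplification Exponent and the Critical Constant}\label{sec:exponent}

This section is deterministic. Time $s$ will later be $\log n$, and dots denote derivatives in $s$. A Lipschitz function $\beta$ is an \emph{$\ell$-path} if
\[
 |\beta|\le\ell\quad\text{and}\quad |v|\le\ell\ \text{ a.e.},\qquad\text{where } v=\beta+\dot\beta .
\]
The control $v$ represents the current prognosis and $\beta$ its running average, both multiplied by $\lambda$. The linearized trial will be
\begin{equation}\label{eq:uw}
 \dot u=w-\beta u,\qquad \dot w=v\,\dot u .
\end{equation}
Eliminating $w$ gives $\ddot u=\dot\beta(\dot u-u)$. Hence $X=e^{-s}u$ satisfies
\begin{equation}\label{eq:osc}
 \ddot X+(2-\dot\beta)\dot X+X=0 .
\end{equation}
With $\omega=e^{-\beta}(\dot u-u)$, a third form is
\begin{equation}\label{eq:canon}
 \frac{d}{ds}\begin{pmatrix}u\\ \omega\end{pmatrix}
 =\mathsf N_\beta\begin{pmatrix}u\\ \omega\end{pmatrix},\qquad
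 \mathsf N_\beta=\begin{pmatrix}1&e^{\beta}\\-e^{-\beta}&-1\end{pmatrix}.
\end{equation}
The map $(u,w)\mapsto(u,\omega)$ and its inverse are uniformly bounded. The angle $\phi$ defined by $\tan\phi=u/\omega$ obeys
\begin{equation}\label{eq:angle}
 \dot\phi=\bigl(e^{-\beta/2}\sin\phi+e^{\beta/2}\cos\phi\bigr)^2 .
\end{equation}
Thus $\phi$ is nondecreasing, and it can be constant on an interval only if $\beta$ is constant there.

Let $\mathsf P_\beta(T)$ be the transition matrix of \eqref{eq:canon} over $[0,T]$. It has determinant one. The \emph{amplification exponent} is
\[
 \mu(\ell)=\lim_{T\to\infty}\frac1T\log\sup_{\ell\text{-paths}}\|\mathsf P_\beta(T)\|\ \ge0 .
\]
By submultiplicativity, the limit exists and equals the infimum over $T$. For every $\nu>\mu(\ell)$, every $\ell$-path and every solution of \eqref{eq:uw},
\begin{equation}\label{eq:growth}
 |(u,w)(s)|\le C_\nu e^{\nu(s-s')}|(u,w)(s')|,\qquad s\ge s' .
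\end{equation}
Only $\dot\beta$ appears in \eqref{eq:osc}, so confining $\beta$ and $v$ to any other interval of length $2\ell$ gives the same exponent.

\begin{lemma}[Regularity of the exponent]\label{lem:regular}
The function $\mu$ is continuous and nondecreasing on $(0,\infty)$, and strictly increasing where it is positive. Moreover, $\mu(\ell)\le\sinh\ell$.
\end{lemma}

\begin{proof}
Monotonicity is clear. For small real $\epsilon$, set
\[
 e^{\tilde\beta}=e^\beta+\epsilon,\qquad d\tilde s=(1+\epsilon e^{-\beta})\,ds,\qquad \tilde u=u-\epsilon\omega .
\]
Then $(\tilde u,\omega)$ solves \eqref{eq:canon} for the path $\tilde\beta$ in the time $\tilde s$. The new control is
\[
 \tilde v=\tilde\beta+\frac{v-\beta}{(1+\epsilon e^{-\beta})^2}
 =v+\epsilon e^{-\beta}\{1-2(v-\beta)\}+O(\epsilon^2).
\]
For $\epsilon<0$, the same growth is achieved in less time, so
$\mu(\ell)\le(1-|\epsilon|e^{-\ell})\,\mu(\ell+C|\epsilon|)$. This proves strict monotonicity.

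Now let $\epsilon>0$. The formula for $\tilde v$ is increasing in $v$ and reduces to $\tilde\beta$ at $v=\beta$. For $|\beta|\le\ell$,
\[
 e^{-\beta}\{1-2(\ell-\beta)\}\le e^{-\ell},\qquad
 e^{-\beta}\{1+2(\ell+\beta)\}\ge(1+2\ell)e^{-\ell}.
\]
Hence $\tilde\beta$ and $\tilde v$ lie in an interval of length $2\ell-2\ell e^{-\ell}\epsilon+O(\epsilon^2)$. It follows that $\mu(\ell)\le(1+\epsilon e^{\ell})\,\mu(\ell-c_0\epsilon)$, locally uniformly in $\ell$. Together with monotonicity, this proves continuity.

Finally, give $\R^2$ the squared norm $u^2+2u\omega/\cosh\ell+\omega^2$. The operator norm of $\mathsf N_\beta$ is then $2(\cosh\beta-1/\cosh\ell)/\tanh\ell\le2\sinh\ell$. Since $\mathsf N_\beta^2=0$, its numerical radius is half its norm. Solutions therefore grow at rate at most $\sinh\ell$.
\end{proof}

The \emph{exponent} of a path with period $T$ is $T^{-1}$ times the logarithm of the spectral radius of $\mathsf P_\beta(T)$. For an $\ell$-path it is at most $\mu(\ell)$.

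\begin{lemma}[Periodic paths suffice]\label{lem:periodic}
If $0\le\nu<\mu(\ell)$, some real-analytic periodic $\ell$-path has exponent greater than $\nu$.
\end{lemma}

\begin{proof}
Choose $\ell'<\ell$ with $\mu(\ell')>\nu$. Call an $\ell$-path from $0$ to $0$ a loop. Any $\ell'$-path becomes a loop after two pieces of bounded duration are attached. Thus there are loops of arbitrarily large duration $T$ with $\|\mathsf P_\beta(T)\|\ge c_0e^{\mu(\ell')T}$.

The linear span of the transition matrices of loops is an algebra. Constant loops show that it contains $\mathsf N_0=\mathbf e\mathbf f^\top$, where $\mathbf e=(1,-1)^\top$ and $\mathbf f=(1,1)^\top$. By \eqref{eq:angle}, the matrix $\mathsf Q$ of a short nonconstant loop turns $\mathbf e$ through a small positive angle, so $\mathbf f^\top\mathsf Q\mathbf e\ne0$. Therefore $\mathsf N_0$, $\mathsf Q\mathsf N_0$, $\mathsf N_0\mathsf Q$ and $\mathsf Q\mathsf N_0\mathsf Q$ span all $2\times2$ matrices.

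Consequently, finitely many loop matrices $\mathsf Q_i$ satisfy $\max_i|\operatorname{tr}(\mathsf Q_i\mathsf P)|\ge c_1\|\mathsf P\|$ for every matrix $\mathsf P$. Append the appropriate one to a long loop from the first paragraph, and repeat the result periodically. The spectral radius is at least half the absolute trace, so the exponent exceeds $\nu$ when $T$ is large. The Fej\'er means of this path are analytic $\ell$-paths and converge to it uniformly. By \eqref{eq:canon}, their exponents converge as well.
\end{proof}

A piece of path with $v=\ell$ is a \emph{rising arc}, and one with $v=-\ell$ is a \emph{falling arc}. For $-\ell<x<y<\ell$, the \emph{square wave} rises from $x$ to $y$, falls back to $x$, and repeats. With $\varrho(z)=(\ell+z)/(\ell-z)$, define
\begin{align}
 T_\ell(x,y)&=\log\frac{\varrho(y)}{\varrho(x)},\notag\\
 \Gamma_\ell(x,y)&=e^{x+y}\int_x^y e^{-z}\varrho(z)\,dz\int_x^y\frac{e^{-z}}{\varrho(z)}\,dz-2\cosh(y-x),\notag\\
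 \ell_*&=\inf\bigl\{\ell>0:\ \Gamma_\ell(x,y)>2\cosh T_\ell(x,y)\text{ for some }-\ell<x<y<\ell\bigr\}.\label{eq:lstar}
\end{align}

\begin{lemma}[Square waves]\label{lem:trace}
The square wave has period $T_\ell(x,y)$, and its transition matrix over one period has trace $-\Gamma_\ell(x,y)$. Moreover, $\ell_*\le2.8$ and $\mu(1.25)>1/2$.
\end{lemma}

\begin{proof}
The period follows from $\dot\beta=\pm\ell-\beta$. On either arc, the quantity
\begin{equation}\label{eq:kappa}
 \kappa=w-vu=\dot u-\dot\beta u
\end{equation}
is constant. Put $d=y-x$, $J_+=\int_x^ye^{y-z}(\ell-z)^{-1}dz$ and $J_-=\int_x^ye^{x-z}(\ell+z)^{-1}dz$. In the coordinates $(u,\kappa)$, the two arcs and the two switches give the matrix
\[
 \begin{pmatrix}1&0\\-2\ell&1\end{pmatrix}
 \begin{pmatrix}e^{-d}&J_-\\0&1\end{pmatrix}
 \begin{pmatrix}1&0\\2\ell&1\end{pmatrix}
 \begin{pmatrix}e^{d}&J_+\\0&1\end{pmatrix}.
\]
Its trace is $2\cosh d-(2\ell J_+-e^d+1)(2\ell J_--1+e^{-d})=-\Gamma_\ell(x,y)$.

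The integrals $J_\pm$ are exponential integrals. At $(\ell,x,y)=(2.8,-2.4,1.8)$ we have $J_+=16.455\ldots$ and $J_-=1.0450\ldots$, so $\Gamma>62>60>2\cosh T$. At $(1.25,-1.2,0.85)$ we have $J_+=4.510\ldots$ and $J_-=2.549\ldots$, so $\Gamma>16.8>16.2>2\cosh(T/2)$.
\end{proof}

The next lemma shows that no more elaborate control can cause instability at a smaller amplitude. Its proof rearranges an arbitrary unstable orbit into a square wave.

\begin{lemma}[Square waves are the worst case]\label{lem:square}
If $\ell\le3$ and $\mu(\ell)>1$, then $\Gamma_\ell(x,y)>2\cosh T_\ell(x,y)$ for some $-\ell<x<y<\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one half-turn.} Lemmas~\ref{lem:regular} and~\ref{lem:periodic} give an analytic periodic $\ell'$-path, with $\ell'<\ell$, whose exponent exceeds one. It is nonconstant. There is a real solution for which one period multiplies $(X,\dot X)$ by a number of modulus $e^g$, with \emph{gain} $g>0$. Its angle $\phi$ increases strictly, by $N\pi$ per period for some integer $N\ge1$. We may thus regard $\beta$ as a continuous periodic function of $\phi$.

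If $N\ge2$, then $\beta(\phi+\pi)-\beta(\phi)$ has mean zero and so vanishes somewhere. Cutting out this half-turn splits the closed orbit of $(\phi\bmod\pi,\beta)$ into two closed orbits, whose gains add. One of them has positive gain. By induction we may assume that $N=1$, with $\beta$ piecewise analytic.

Start the period where $\dot X=0$, normalize $X=1$ there, and let $\beta_{\rm in}$ be the starting value of $\beta$. The period consists of a \emph{descent}, in which $X$ falls to zero, and an \emph{ascent}, in which $|X|$ rises to $e^g$.

\emph{Step 2: formulas for the gain.} Put $r=|\dot X/X|$ and $h=\log r-\beta=\log|\cot\phi|$. In the descent, \eqref{eq:osc} gives
\begin{equation}\label{eq:riccati}
 \dot r=\dot\beta r+(1-r)^2,\qquad \dot h=(1-r)^2/r ,
\end{equation}
and $h$ runs from $-\infty$ to $\infty$. In the ascent, $\dot h=-(1+r)^2/r$ and $h$ runs back. Let $g_1$ be the value of $\log(e^{-\beta}|\dot X|)$ at the zero of $X$, and let $g_2=g-g_1$. Since $e^{-\beta}|\dot X|=e^h|X|$, integration of $d\log|X|=\mp r\,ds$ yields
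\[
 g_1=\int_{\rm descent}\Bigl(\ind\{h>0\}-\frac{r^2}{(1-r)^2}\Bigr)dh,\qquad
 g_2=\int_{\rm ascent}\Bigl(\frac{r^2}{(1+r)^2}-\ind\{h>0\}\Bigr)|dh| .
\]
As $r=e^{h+\beta}$, raising $\beta$ as a function of $\phi$ increases $g_2$.

For the descent and $z>0$, define
\[
 H(z)=\int\bigl(\ind\{r<z\}-\ind\{h<0\}\bigr)dh,\qquad \beta^*(z)=\log z-H(z).
\]
If $r$ is increasing in time, $H(z)$ and $\beta^*(z)$ are the values of $h$ and $\beta$ when $r=z$. In general $|\beta^*|\le\ell'$, and the limits of $\beta^*$ at $0$ and $\infty$ are the values of $\beta$ at the two ends of the descent. The function $f(z)=z^2/(1-z)^2$ increases from $0$ on $(0,1)$ and decreases to $1$ on $(1,\infty)$. Fubini's theorem therefore gives
\begin{equation}\label{eq:layer}
 g_1=H(1)-\int_0^\infty|f'(z)|\,|H(z)-H(1)|\,dz .
\end{equation}

\emph{Step 3: a better descent.} Along a rising arc, $r$ is increasing, and $\beta$ as a function of $z=r$ solves
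\[
 \beta'=F(z,\beta),\qquad F(z,\beta)=\frac{\ell-\beta}{(\ell-\beta)z+(1-z)^2}.
\]
For $z\ge0$ and $\beta<\ell$, the function $F$ is smooth and is nonincreasing in $\beta$.

On the given orbit, $r$ is piecewise analytic and nowhere locally constant. Hence $H$ is continuous and, outside a locally finite set of levels, $H'(z)$ is the sum of $\dot h/|\dot r|$ over the passages of $r$ through $z$. At the first passage we have $h\le H(z)$, so the value $\beta_z$ of $\beta$ there is at least $\beta^*(z)$. Keeping only that passage and using \eqref{eq:riccati}, we obtain $H'(z)\ge1/z-F(z,\beta_z)$. Thus
\[
 (\beta^*)'(z)\le F(z,\beta_z)\le F(z,\beta^*(z)).
\]
Let $\beta_+$ be the rising arc with $\beta_+(1)=\beta^*(1)$, continued without regard to the constraint $\beta\ge-\ell$. By \eqref{eq:riccati} it reaches $r=0$ backwards and $r=\infty$ forwards in finite time. The comparison theorem for scalar differential equations gives
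\[
 \beta_+\le\beta^*\ \text{ on }(0,1],\qquad \beta_+\ge\beta^*\ \text{ on }[1,\infty).
\]

Next follow the falling arc from $r=0$, $\beta=\beta_{\rm in}$. At a first zero of $\dot r$ we would have $\ddot r=\ddot\beta r>0$, which is impossible. So $r$ increases. By \eqref{eq:riccati} it stays below $1$ and tends to $1$ as $\beta\to-\ell$. Write this arc as $\beta_-(z)$, $0\le z<1$.

By \eqref{eq:angle}, every path satisfies
\begin{equation}\label{eq:compare}
 \frac{d\beta}{d\phi}=\frac{v-\beta}{(e^{-\beta/2}\sin\phi+e^{\beta/2}\cos\phi)^2},
\end{equation}
which is singular only where $r=1$ in the descent. There is no singularity on or below the falling arc. Comparison shows that, at each $h<\ell$, the given orbit has at least the value of $\beta$, and hence of $r$, that the falling arc has. For $h\ge\ell$ the given orbit has $r>1$. Therefore $H(z)\le\log z-\beta_-(z)$, that is, $\beta_-\le\beta^*$ on $(0,1)$.

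Since $\beta_+(0)\le\beta_{\rm in}=\beta_-(0)$ and $\beta_+(1)>-\ell=\beta_-(1-)$, the two arcs meet. The new descent follows $\beta_-$ up to a meeting point and $\beta_+$ afterwards. It is an $\ell$-path. Its function $H$ is increasing, equals the old one at $1$, is no smaller on $(0,1)$, and is no larger on $(1,\infty)$. By \eqref{eq:layer}, $g_1$ has not decreased. Its final value $\beta^\circ=\beta_+(\infty)$ is at least that of the old descent.

\emph{Step 4: a better ascent.} Equation \eqref{eq:compare} is regular throughout the ascent. The ratio $\vartheta=X/(X+\dot X)$ runs from $0$ to $1$ there and satisfies
\begin{equation}\label{eq:ratio}
 \dot\vartheta=1-\dot\beta\,\vartheta(1-\vartheta).
\end{equation}
In particular, the falling arc that ends the ascent at $\beta_{\rm in}$ can be continued backwards over the whole ascent, if we ignore the constraint $\beta\le\ell$. By comparison, the given ascent lies below this arc. It also lies below the rising arc that starts from $\beta^\circ$.

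Suppose that this falling arc starts at or above $\beta^\circ$. Then the two arcs meet, and following first the rising and then the falling arc does not decrease $g_2$. Together with the new descent, this is one period of a square wave with positive gain. The multiplier of $u$ is less than $-e^{T}$, so Lemma~\ref{lem:trace} gives $\Gamma>2\cosh T$, as required.

Otherwise, the given ascent lies below the falling arc that starts from $\beta^\circ$. The new descent followed by that arc then ends with $|X|\ge e^g>1$. We show that this cannot happen.

\emph{Step 5: exclusion of the second case.} Put $a=\ell-\beta^\circ$, $B=\ell+\beta^\circ$ and $D=\beta^\circ-\beta_+(1)$, so that $a+B\le6$ and $D\le B$. Let $X_1$ be the value of $X$ when $r=1$ in the new descent. Before that time $\dot r\le6r+(1-r)^2\le6$, so $X_1\le e^{-1/12}<0.93$.

Take that time as the origin. Then $\dot u=0$ there, and \eqref{eq:kappa} gives $\kappa=-(a+D)X_1$. Solving \eqref{eq:kappa} up to the zero of $X$ shows that $|\dot X|=aX_1$ at the zero, and that
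\[
 1=\int_0^De^{-t}\frac{a+D}{a+D-t}\,dt\le\int_0^De^{-t}\Bigl(1+\frac ta\Bigr)dt .
\]
The inequality rearranges to $a\le e^D-1-D\le e^B-1-B$.

Let $S$ be the duration of the falling ascent. By \eqref{eq:ratio}, $S\ge4/(4+B)$. Constancy of $\kappa$ on this arc shows that the final value of $|X|$ is
\[
 \frac{aX_1}{B+e^S}\le\frac{0.93\min\{6-B,\ e^B-1-B\}}{B+e^{4/(4+B)}} .
\]
For $0\le B\le\log7$, the convex function $0.93(e^B-1-B)-B$ is below $1.83$, while $e^{4/(4+B)}>e^{2/3}>1.94$. For $B\ge\log7$, the numerator is below $3.78$, while the denominator is increasing and exceeds $3.88$. The ratio is less than one in both cases, a contradiction.
\end{proof}

\begin{theorem}[The two critical constants]\label{thm:constants}
The number $\ell_*$ in \eqref{eq:lstar} is the unique solution of $\mu(\ell)=1$. The equation $\mu(\ell)=1/2$ has a unique solution $\ell_\circ$. It satisfies $\ell_\circ<\ell_*$ and $0.48<\ell_\circ<1.25$.
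\end{theorem}

\begin{proof}
If $\Gamma_\ell>2\cosh T_\ell$ for some square wave, then $\mu(\ell)>1$. Hence $\ell_*>0$ and $\mu(\ell_*)\ge1$ by Lemma~\ref{lem:regular}. If $\mu(\ell_*)>1$, then $\mu(\ell)>1$ for some $\ell<\ell_*\le2.8$, and Lemma~\ref{lem:square} contradicts the definition of $\ell_*$. The remaining claims follow from Lemmas~\ref{lem:regular} and~\ref{lem:trace}.
\end{proof}

\begin{remark}[Numerical value]\label{rem:numerical}
A numerical search in \eqref{eq:lstar} gives $\ell_*\approx2.76$, near $(x,y)=(-2.4,1.9)$. This decimal value is not a certified enclosure, and no proof uses it.
\end{remark}

\section{Main Results for Two Treatments}\label{sec:two}

We return to the trial. Its departure from the limiting allocation is recorded by
\[
 V_n=\begin{pmatrix}U_n\\W_n\end{pmatrix}
 =\sum_{t=1}^n(I_t-\pi_0)\begin{pmatrix}1\\ \lambda(b_t+\varepsilon_t)\end{pmatrix}.
\]
Direct calculation gives
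\begin{align}
 \hD_n-\Delta&=\frac{n}{\lambda N_{0,n}N_{1,n}}\bigl\{W_n-\lambda(\bar b_n+\bar\varepsilon_n)U_n\bigr\},\label{eq:identity}\\
 V_{n+1}-V_n&=(p_n-\pi_0)(1,\lambda b_{n+1})^\top+\zeta_{n+1},\label{eq:increment}
\end{align}
where
\[
 \zeta_t=(I_t-p_{t-1})(1,\lambda b_t)^\top+\lambda(I_t-\pi_0)\varepsilon_t\,(0,1)^\top .
\]
The $\zeta_t$ are martingale differences with bounded conditional fourth moments. Put $M_n=\sum_{t\le n}\zeta_t$.

\begin{lemma}[Convergence forces consistency]\label{lem:basic}
For every strategy, the following hold almost surely.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The average error in each arm tends to zero, $\liminf p_n(1-p_n)\ge c_0$, and $\liminf N_{j,n}/n\ge c_0$.
\item The event $\Con$ coincides with each of the events $\{V_n=o(n)\}$, $\{N_{0,n}/n\text{ converges}\}$ and $\{\hD_n\text{ converges}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
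(i) The martingale $\sum_{t\le n:A_t=j}\varepsilon_t/N_{j,t}$ is bounded in $L^2$. By Kronecker's lemma, the average error in arm $j$ tends to zero if $N_{j,n}\to\infty$. Otherwise it is eventually constant. In either case $\hD_n$ is bounded, so $p_n$ stays away from $0$ and $1$. Since $N_{0,n}=\sum_{t<n}p_t+o(n)$, both counts grow linearly. Hence $\limsup|\hD_n-\Delta|\le2\eta$, which gives a deterministic $c_0$.

(ii) If $p_n$ converges, the martingale strong law shows that the average prognosis in each arm is $\bar b_n+o(1)$, so $\Con$ occurs. This applies in particular when $\hD_n$ converges. On $\Con$, \eqref{eq:increment} gives $V_n=o(n)$, which in turn gives $N_{0,n}/n\to\pi_0$.

Finally, suppose $N_{0,n}/n$ converges. The averages of $p_t$ over $[n,(1+\epsilon)n]$ then have the same limit. By (i), $\hD_t$ varies by $O(\epsilon)+o(1)$ on that interval. Letting $\epsilon\downarrow0$ shows that $p_n$ converges.
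\end{proof}

To connect the trial with Section~\ref{sec:exponent}, choose a function $b(\cdot)$ with $|b|\le\eta$ and $\int_{n-1}^nb(t)\,dt=b_n$. For a general strategy we use the step function. Then $\beta(s)=\lambda e^{-s}\int_0^{e^s}b(t)\,dt$ is an $\ell$-path, with $v(s)=\lambda b(e^s)$ and $\beta(\log n)=\lambda\bar b_n$. Conversely, a periodic $\ell$-path arises from the deterministic strategy given by $b(t)=v(\log t)/\lambda$. We call such a strategy a \emph{log-periodic drift}, and give it the exponent of the path. Let $\Psi(n,t)$ be the transition matrix of \eqref{eq:uw} from time $\log t$ to time $\log n$.

\begin{lemma}[Linear recursion]\label{lem:linear}
Put $\delta_n=|V_n|/n+|\bar\varepsilon_n|+1/n$ and $\widetilde V_n=V_n-M_n$. There is $\delta_*>0$ such that, whenever $n\ge2m_0$ and $\delta_n\le\delta_*$,
\begin{align}
 V_{n+1}&=\Psi(n+1,n)V_n+\zeta_{n+1}+R_n, & |R_n|&\le C\delta_n|V_n|/n,\label{eq:rec}\\
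 \widetilde V_{n+1}&=\Psi(n+1,n)\widetilde V_n+E_n, & |E_n|&\le C(|M_n|+\delta_n|V_n|)/n.\label{eq:rec2}
\end{align}
If $\nu>\mu(\ell)$, $m\ge2m_0$, and $\delta_t\le\delta_*$ for $m\le t<n$, then
\begin{equation}\label{eq:iterate}
 |V_n|\le|M_n|+C\Bigl(\frac nm\Bigr)^\nu|\widetilde V_m|
 +C\sum_{t=m}^{n-1}\Bigl(\frac nt\Bigr)^\nu\frac{|M_t|+\delta_t|V_t|}{t}.
\end{equation}
The constants do not depend on the strategy or on $m_0$.
\end{lemma}

\begin{proof}
We have $N_{0,n}=n\pi_0+U_n$ and $G'(\Delta)=\lambda\pi_0\pi_1$. Taylor's formula and \eqref{eq:identity} therefore give
\[
 p_n-\pi_0=(W_n-\lambda\bar b_nU_n)/n+O(\delta_n|V_n|/n).
\]
From \eqref{eq:uw}, $\Psi(n+1,n)=\mathrm{Id}+n^{-1}(1,\lambda b_{n+1})^\top(-\lambda\bar b_n,1)+O(n^{-2})$. Substitution in \eqref{eq:increment} proves \eqref{eq:rec}, and subtracting $M_{n+1}$ proves \eqref{eq:rec2}. Iterating \eqref{eq:rec2} and applying \eqref{eq:growth} proves \eqref{eq:iterate}. Every step is pathwise, so $\Psi$ is allowed to be random.
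\end{proof}

The next lemma shows that the noise in the trial always excites the growing solution.

\begin{lemma}[Noise excites the growing mode]\label{lem:escape}
Consider a log-periodic drift of exponent $\chi>1/2$. For each $\nu\in(1/2,\chi)$ there is $\delta>0$ such that
\[
 \mathcal E=\bigl\{\limsup|V_n|/n<\delta\ \text{ and }\ V_n=O(n^\nu)\bigr\}
\]
has probability zero.
\end{lemma}

\begin{proof}
By Floquet's theorem, \eqref{eq:uw} has solutions $y^\pm(s)$ such that the functions $e^{\mp\chi s}y^\pm(s)$ are periodic and are linearly independent at every $s$. Let the row vectors $f_n^\pm$ be the basis dual to $y^\pm(\log n)$. They are deterministic, and
\[
 |f_n^\pm|\asymp n^{\mp\chi},\qquad f_{n+1}^\pm\Psi(n+1,n)=f_n^\pm .
\]
Fix $\gamma$ with $1/2<\gamma<\min\{\nu,3/4\}$, and take $\delta\le\delta_*$.

\emph{Step 1: on $\mathcal E$, $V_n=O(n^\gamma)$.} On $\mathcal E$ we have $\delta_t\le\delta$ from some random time $m$ onwards, and $f_n^+\widetilde V_n\to0$. By \eqref{eq:rec2},
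\[
 f_n^+\widetilde V_n=-\sum_{t\ge n}f_{t+1}^+E_t,\qquad
 f_n^-\widetilde V_n=f_m^-\widetilde V_m+\sum_{m\le t<n}f_{t+1}^-E_t .
\]
Since $M_n=O(n^\gamma)$, there is a finite random $L$ with
\[
 |V_n|\le Ln^\gamma+C\delta\sum_{t\ge m}\min\{t/n,n/t\}^\chi\,\frac{|V_t|}{t},\qquad n\ge m .
\]
For $a=\gamma$ and $a=\nu$, we have $\sum_t\min\{t/n,n/t\}^\chi t^{a-1}\le Cn^a$. Thus the finite number $S_\epsilon=\sup_{n\ge m}|V_n|/(n^\gamma+\epsilon n^\nu)$ satisfies $S_\epsilon\le L+C\delta S_\epsilon$. Choose $\delta$ so that $C\delta\le1/2$, and let $\epsilon\downarrow0$.

\emph{Step 2: an exact cancellation would be needed.} On $\mathcal E$ we now have $R_t=O(t^{2\gamma-2})$. Multiplying \eqref{eq:rec} by $f^+_{n+1}$ and summing gives
\[
 \xi_n:=n^{\chi-1/2}\Bigl(f_n^+V_n+\sum_{t>n}f_t^+\zeta_t\Bigr)=O(n^{2\gamma-3/2})\longrightarrow0
 \quad\text{on }\mathcal E .
\]
The series defining $\xi_n$ converges almost surely and in $L^4$ on the whole probability space.

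\emph{Step 3: the cancellation has probability zero.} By Burkholder's inequality, the fourth central moment of $\xi_n$ given $\F_n$ is at most $C$. The two terms of $\zeta_t$ are conditionally uncorrelated, so Assumption~\ref{ass:errors} bounds the conditional covariance matrix of $\zeta_t$ below by $c_1p_{t-1}(1-p_{t-1})\,\mathrm{Id}$. Hence
\[
 \operatorname{Var}(\xi_n\mid\F_n)\ge c_1\Exp\Bigl\{\inf_{t\ge n}p_t(1-p_t)\Bigm|\F_n\Bigr\}.
\]
By Lemma~\ref{lem:basic}(i) and L\'evy's upward theorem, the right side is eventually larger than a positive deterministic constant. From then on, $\Exp(\xi_n^4\mid\F_n)\le C\{\Exp(\xi_n^2\mid\F_n)\}^2$, whatever the conditional mean. The Paley--Zygmund inequality, applied to $\xi_n^2$, shows that almost surely $\Prob(|\xi_n|>c_1\mid\F_n)\ge c_1$ for all large $n$, with a smaller $c_1$. Since $\Prob(\mathcal E\mid\F_n)\to\ind_{\mathcal E}$ in $L^1$,
\[
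 0=\lim_n\Prob(\mathcal E,\ |\xi_n|>c_1)
 =\lim_n\Exp\bigl\{\Prob(\mathcal E\mid\F_n)\,\Prob(|\xi_n|>c_1\mid\F_n)\bigr\}\ge c_1\Prob(\mathcal E).\qedhere
\]
\end{proof}

\begin{theorem}[Worst-case rate and breakdown for every smooth link]\label{thm:general}
For every $m_0\ge1$, the rule \eqref{eq:rule} has the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every strategy and every $\nu>\max\{\mu(\ell),1/2\}$, almost surely on $\Con$,
\[
 \hD_n-\Delta=O(n^{\nu-1}),\qquad N_{1,n}-nG(-\Delta)=O(n^\nu).
\]
\item If $1/2<\nu<\min\{\mu(\ell),1\}$, some deterministic strategy gives
$\limsup n^{1-\nu}|\hD_n-\Delta|=\infty$ almost surely.
\item If $\ell>\ell_*$, there are a deterministic strategy and a constant $\delta'>0$ such that
\[
 \limsup_{n\to\infty}|\hD_n-\Delta|\ge\delta'\qquad\text{almost surely.}
\]
Under this strategy, almost surely neither $\hD_n$ nor $N_{1,n}/n$ converges.
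\end{enumerate}
\end{theorem}

\begin{proof}
(i) On $\Con$ we have $\delta_t\to0$. By \eqref{eq:iterate} and the martingale strong law, $a_n=|V_n|/n^\nu$ satisfies $a_n\le L+C\sum_{m\le t<n}\delta_ta_t/t$ for finite random $L$ and $m$. Gronwall's inequality gives $a_n\le n^{o(1)}$. As $\nu$ may be decreased slightly, $V_n=O(n^\nu)$. Now use \eqref{eq:identity}.

(ii) By Lemma~\ref{lem:periodic}, choose a log-periodic drift of exponent $\chi>\nu$. If $\hD_n-\Delta=O(n^{\nu-1})$, then \eqref{eq:increment} gives $V_n=O(n^\nu)=o(n)$. This has probability zero by Lemma~\ref{lem:escape}.

(iii) By Theorem~\ref{thm:constants}, we may choose $\chi>1$. Lemma~\ref{lem:escape} with $\nu=1$ gives $\limsup|V_n|/n\ge\delta$ almost surely. By \eqref{eq:increment}, $\limsup|V_n|/n\le C\limsup|p_n-\pi_0|$, and continuity of $G$ supplies $\delta'$. The last claim follows from Lemma~\ref{lem:basic}(ii).
\end{proof}

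Linearization alone cannot show that $\Con$ occurs when $\ell<\ell_*$, since a recruiter might sustain a large oscillation that began early in the trial. The logistic link has an additional property. After rescaling, its two arms follow the same differential equation, and \eqref{eq:uw} is the variational equation along every solution.

\begin{theorem}[Complete protection for the logistic rule]\label{thm:logistic}
Let $G(x)=1/(1+e^{-x/c})$ and $\eta/c<\ell_*$. For every $\Delta$, every $m_0\ge1$ and every strategy of strength $\eta$,
\[
 \hD_n\to\Delta,\qquad N_{1,n}/n\to G(-\Delta)\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a common equation for both arms.} Define
\[
 z_{j,n}=\pi_j^{-1}\sum_{t\le n}\ind\{A_t=j\}(1,\lambda b_t),
\]
and let $\beta_{j,n}\in[-\ell,\ell]$ be the ratio of its second coordinate to its first. By Lemma~\ref{lem:basic}(i), $(\hD_n-\Delta)/c=\beta_{0,n}-\beta_{1,n}+o(1)$. The logistic form of $G$ then gives
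\[
 \Prob(A_{n+1}=j\mid\F_n)=\pi_jq_ne^{\beta_{j,n}}+o(1),\qquad
 q_n=\bigl(\pi_0e^{\beta_{0,n}}+\pi_1e^{\beta_{1,n}}\bigr)^{-1}\in[e^{-\ell},e^\ell].
\]
By the martingale strong law, almost surely,
\begin{equation}\label{eq:fluid}
 z_{j,n}=\sum_{2m_0\le t<n}q_te^{\beta_{j,t}}(1,\lambda b_{t+1})+o(n).
\end{equation}

Fix such a sample path and any sequence $n_i\to\infty$. Along a subsequence, $z_{j,\lfloor n_it\rfloor}/n_i$ converges uniformly on $[0,1]$ to a function $z_j(t)$, by the Arzel\`a--Ascoli theorem. We may also assume that $\lambda b_{\lceil n_it\rceil}$ converges weakly in $L^2[0,1]$ to a function $v$ with $|v|\le\ell$. By \eqref{eq:fluid}, each limit $z=(z^{(1)},z^{(2)})$ satisfies
\begin{equation}\label{eq:cone}
 e^{-2\ell}t\le z^{(1)}(t)\le e^{2\ell}t,\qquad |z^{(2)}(t)|\le\ell z^{(1)}(t).
\end{equation}
Hence $\beta_{j,\lfloor n_it\rfloor}$ and $q_{\lfloor n_it\rfloor}$ converge locally uniformly on $(0,1]$. Write $q(t)$ for the limit of the latter. Passing to the limit in \eqref{eq:fluid}, we find that both $z_0$ and $z_1$ solve
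\begin{equation}\label{eq:common}
 \frac{dz}{dt}=q(t)\exp\{z^{(2)}/z^{(1)}\}\,(1,v(t)).
\end{equation}

\emph{Step 2: contraction.} Regard $q$ and $v$ as fixed functions, and take $t_0\in(0,1)$. For $\alpha\in[0,1]$, let $z_\alpha$ solve \eqref{eq:common} on $[t_0,1]$ from the initial value $(1-\alpha)z_0(t_0)+\alpha z_1(t_0)$. All these solutions satisfy \eqref{eq:cone}.

Along $z_\alpha$, use the time $s=\log z_\alpha^{(1)}$, and put $\beta=z_\alpha^{(2)}/z_\alpha^{(1)}$ and $(u,w)=\partial z_\alpha/\partial\alpha$, the derivative being taken at fixed $t$. Then $ds/dt=qe^\beta/z_\alpha^{(1)}$, and differentiation of \eqref{eq:common} gives
\[
 \dot\beta=v-\beta,\qquad \dot u=w-\beta u,\qquad \dot w=v\dot u .
\]
This is \eqref{eq:uw} for an $\ell$-path of duration at most $4\ell+\log(1/t_0)$. By Theorem~\ref{thm:constants} we can choose $\nu\in(\mu(\ell),1)$. Applying \eqref{eq:growth} and integrating over $\alpha$, we get
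\[
 |z_0(1)-z_1(1)|\le Ct_0^{-\nu}|z_0(t_0)-z_1(t_0)|\le Ct_0^{1-\nu}.
\]
Letting $t_0\downarrow0$ gives $z_0(1)=z_1(1)$, so $\beta_{0,n}-\beta_{1,n}\to0$ along the subsequence. The original sequence was arbitrary. Thus $\Con$ occurs, and Lemma~\ref{lem:basic}(ii) gives the limiting proportion.
\end{proof}

We can now answer the second half of our question. Call a link \emph{$\eta$-protected} if $\Prob(\Con)=1$ for every $\Delta\in\R$ and every strategy of strength $\eta$.

\begin{corollary}[The exact price of protection]\label{cor:frontier}
For every $\Delta>0$, among links satisfying Assumption~\ref{ass:link},
\[
 \inf_{G\ \eta\text{-protected}}\ \lim_{n\to\infty}\frac{N_{1,n}}{n}=\frac{1}{1+\exp(\ell_*\Delta/\eta)} .
\]
Logistic links with $c\downarrow\eta/\ell_*$ approach the infimum simultaneously for all $\Delta$.
\end{corollary}

\begin{proof}
For a protected link, the limit equals $G(-\Delta)$. By Theorem~\ref{thm:general}(iii), the derivative of $\log\{G/(1-G)\}$ is at most $\ell_*/\eta$ wherever $G'>0$, and hence everywhere. Integrating from $G(0)=1/2$ gives the lower bound. Theorem~\ref{thm:logistic} gives the matching upper bound.
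\end{proof}

For example, resisting a recruiter with $\eta=\Delta$ requires about $6\%$ of the patients to receive the inferior treatment. For $\eta=2\Delta$ the figure is about $20\%$.

\subsection{Comparison with the probit rule}

For other links we prove a weaker converse to Theorem~\ref{thm:general}(iii). It shows that $\ell_*$ is still the exact threshold under the null hypothesis, when the initial sample is large and free of selection.

\begin{proposition}[Protection after a clean initial sample]\label{prop:pilot}
Let $\Delta=0$ and $\ell<\ell_*$. For every strategy with $b_t=0$ for $t\le2m_0$, we have $\Prob(\Con)\ge1-C/m_0$. The constant does not depend on the strategy or on $m_0$.
\end{proposition}

\begin{proof}
Put $m=2m_0$, and note that $\widetilde V_m=0$. Fix $1/2<\gamma<\nu<1$ with $\nu>\mu(\ell)$, and a small $\delta>0$. We may assume $m\ge1/\delta$. Doob's inequality on dyadic blocks shows that, with probability at least $1-C/(\delta^2m)$,
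\[
 |M_t|+t|\bar\varepsilon_t|\le\delta m(t/m)^\gamma\qquad\text{for all }t\ge m .
\]
On this event, suppose that $|V_t|\le C_1\delta m(t/m)^\nu$ for $m\le t<n$. Then $\delta_t\le(C_1+2)\delta(m/t)^{1-\nu}$ for these $t$. If $(C_1+2)\delta\le\delta_*$, then \eqref{eq:iterate} gives
\[
 |V_n|\le C_2\{1+C_1(C_1+2)\delta\}\,\delta m(n/m)^\nu ,
\]
where $C_2\ge1$ does not depend on $C_1$ or $\delta$. Take $C_1=2C_2$ and then $\delta$ small. By induction $V_n=O(n^\nu)$, so $\Con$ occurs.
\end{proof}

\begin{remark}[Probit allocation]
For $G(x)=\Phi(x/c)$ and $\Delta=0$, we have $\lambda=4/(c\sqrt{2\pi})$. The threshold is then $\eta\approx1.73\,c$. The log-odds slope of the probit link is unbounded as $|\Delta|\to\infty$, so no probit link is $\eta$-protected for any $\eta>0$.
\end{remark}

\section{Annealed Randomized Allocation}\label{sec:annealed}

\citet{KDB} obtain consistency with sublinear exposure from the guarded annealed rule
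\[
 \Prob(A_{n+1}=1\mid\F_n)=\tfrac12e_{n+1}+(1-e_{n+1})\Phi(-\hD_n/c_n),
\]
where $c_n\downarrow0$ and $\sum_n\Phi(-d/c_n)<\infty$ for some $d\in(0,\Delta)$. Their example of an exploration rate is $e_n=n^{-1/2}$. Such a rule does not evade Corollary~\ref{cor:frontier}, because its threshold is zero. The cause here is ordinary confounding with time.

\begin{proposition}[Polynomial exploration gives no protection]
Let $e_n=n^{-a}$ with $0<a<1$. For every $\eta>0$, the strategy $b_n=\eta\cos(\log n)$ gives $\Prob(\Con)=0$.
\end{proposition}

\begin{proof}
On $\Con$, the probability of assigning treatment $1$ is $n^{-a}/2$ plus a summable term. On that event, the martingale parts of the count, the total prognosis and the total error in arm $1$ have predictable variation $O(n^{1-a})$, and so are $o(n^{1-a})$. Hence $N_{1,n}=o(n)$ and
\[
 \hD_n-\Delta=\bar b_n-\frac{\sum_{t\le n}t^{-a}b_t}{\sum_{t\le n}t^{-a}}+o(1)
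 =\eta\operatorname{Re}\Bigl\{n^{\mathrm i}\Bigl(\frac1{1+\mathrm i}-\frac{1-a}{1-a+\mathrm i}\Bigr)\Bigr\}+o(1).
\]
The coefficient of $n^{\mathrm i}$ is nonzero, so the right side does not tend to zero.
\end{proof}

\section{Multi-treatment Randomized Allocation}\label{sec:multi}

With $k\ge2$ treatments and the same response model, the logistic rule becomes
\begin{equation}\label{eq:softmax}
 \Prob(A_{n+1}=j\mid\F_n)=\frac{\exp(\widehat\theta_{j,n}/c)}{\sum_{i=1}^k\exp(\widehat\theta_{i,n}/c)},\qquad n\ge km_0 .
\end{equation}

\begin{theorem}[The threshold does not depend on the number of treatments]
Consider the rule \eqref{eq:softmax}. If $\eta/c<\ell_*$, then under every strategy all estimated contrasts are strongly consistent, and $N_{j,n}/n\to e^{\theta_j/c}/\sum_ie^{\theta_i/c}$ almost surely. If $\eta/c>\ell_*$, then for any $i\ne j$ there is a strategy under which $\widehat\theta_{i,n}-\widehat\theta_{j,n}$ almost surely fails to converge.
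\end{theorem}

\begin{proof}
As in Lemma~\ref{lem:basic}(i), every count grows linearly. Fix $i\ne j$, and reveal each assignment in two stages: first whether it belongs to $\{i,j\}$, and then its value. Keep only the patients assigned to $i$ or $j$. As the history preceding such a patient, take everything revealed up to the first stage of that patient's assignment.

The prognosis is measurable with respect to this history, and Assumption~\ref{ass:errors} still holds. By \eqref{eq:softmax}, arm $i$ is chosen with the logistic probability $G(\widehat\theta_i-\widehat\theta_j)$. The retained patients therefore form a two-treatment logistic trial. Theorem~\ref{thm:logistic} gives consistency of the contrast, and the martingale strong law then gives the proportions.

For the converse, let $(b_r^*)$ be the strategy of Theorem~\ref{thm:general}(iii), and use $b_{n+1}=b^*_{N_{i,n}+N_{j,n}+1}$.
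\end{proof}

\section{Inference after Adaptive Allocation}\label{sec:inference}

We return to the two-treatment rule \eqref{eq:rule} and consider the Wald statistic
\[
 Z_n=\frac{\hD_n-\Delta}{s_n},\qquad
 s_n^2=\frac{\widehat\sigma_{0,n}^2}{N_{0,n}}+\frac{\widehat\sigma_{1,n}^2}{N_{1,n}},
\]
where $\widehat\sigma_{j,n}^2$ is the sample variance in arm $j$. By the martingale strong law, the limit points of $\widehat\sigma_{j,n}^2$ lie in $[\sigma^2,\eta^2+\sqrt K]$. Thus $ns_n^2$ eventually lies between two positive deterministic constants. The behaviour of $Z_n$ changes at the smaller threshold $\ell_\circ$.

\begin{theorem}[The threshold for root-$n$ inference]\label{thm:inference}
Let $G$ be logistic with scale $c$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\eta/c<\ell_\circ$, there is a constant $C$ such that, for every strategy and every $z>0$,
\[
 \limsup_{n\to\infty}\Prob(|Z_n|>z)\le C/z^2 .
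\]
\item If $\eta/c>\ell_\circ$, there is a deterministic strategy under which
\[
 n^{1-\chi}(\hD_n-\Delta)-\Xi\,\psi(\log n)\to0\qquad\text{almost surely.}
\]
Here $\chi\in(1/2,1)$, the random variable $\Xi$ is almost surely nonzero, and $\psi$ is a deterministic analytic periodic function that is not identically zero. Consequently, for every $z$, $\Prob(|Z_n|>z)\to1$ along a set of sample sizes of natural density one.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\nu$ with $\max\{\mu(\ell),1/4\}<\nu<1/2$. By Theorem~\ref{thm:logistic} and the proof of Theorem~\ref{thm:general}(i), $V_t=O(t^{0.6})$ and $\delta_t|V_t|=O(t^{0.2})$ almost surely. Inequality \eqref{eq:iterate} gives
\[
 |V_n|\le|M_n|+C\sum_{t<n}(n/t)^\nu|M_t|/t+O(n^\nu)\qquad\text{almost surely.}
\]
By Minkowski's inequality, the first two terms have $L^2$ norm at most $C\sqrt n$, uniformly over strategies. The claim follows from \eqref{eq:identity} and Chebyshev's inequality.

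(ii) The recruiter may use a smaller strength, so assume $\ell_\circ<\ell<\ell_*$. Then $1/2<\mu(\ell)<1$ and $\Prob(\Con)=1$. By Lemma~\ref{lem:periodic}, choose an analytic periodic path with exponent $\chi>\max\{1/2,\,2\mu(\ell)-1\}$, and use its drift. Choose $\nu\in(\mu(\ell),1)$ and $\gamma$ with $\max\{1/2,\,2\nu-1\}<\gamma<\chi$.

We have $V_t=O(t^\nu)$, so the remainder in \eqref{eq:rec2} is $E_t=O(t^{\gamma-1})$. In the notation of Lemma~\ref{lem:escape}, summation gives $f_n^+\widetilde V_n=\Xi+O(n^{\gamma-\chi})$ for some random variable $\Xi$, and $f_n^-\widetilde V_n=O(n^{\gamma+\chi})$. Hence
\[
 V_n=\Xi\,y^+(\log n)+O(n^\gamma).
\]
On $\{\Xi=0\}$ we would have $V_n=O(n^\gamma)$, so Lemma~\ref{lem:escape} gives $\Prob(\Xi=0)=0$.

Let $u^+$ be the first coordinate of $y^+$. Identity \eqref{eq:identity} yields the stated expansion with $\psi(s)=e^{-\chi s}\dot u^+(s)/G'(\Delta)$. This function is analytic and periodic. It is not identically zero, since otherwise $y^+$ would be constant.

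For every $\epsilon>0$, it follows that $|Z_n|\to\infty$ almost surely along $\{n:|\psi(\log n)|\ge\epsilon\}$. As $\psi$ has finitely many zeros per period, the lower density of this set tends to one as $\epsilon\downarrow0$. The Ces\`aro means of $\Prob(|Z_n|>z)$ therefore tend to one, which is equivalent to the last claim.
\end{proof}

\begin{remark}[Guessing rates miss the effect]
Below $\ell_\circ$, a fixed enlarged critical value gives an asymptotically valid test against every recruiter. Above $\ell_\circ$, no fixed critical value does. Yet under the strategy in (ii) with $\Delta=0$, we have $p_n\to1/2$ almost surely. The proportion of correctly guessed assignments then tends to $1/2$, exactly as under complete randomization. The classical index of selection bias takes its best possible value while the test fails.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

Smooth adaptive randomization resists selection only while the strength of selection, multiplied by the log-odds slope of the link, stays below a universal constant. For the logistic rule, estimation is root-$n$ consistent against every recruiter below $\ell_\circ$. It is consistent, but can be polynomially slower, between $\ell_\circ$ and $\ell_*$, and it can fail to converge above $\ell_*$. Deterministic drifts attain both thresholds, so hiding the interim data from the recruiter moves neither of them. Among smooth links, the logistic family achieves protection with the least inferior exposure.

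The results are asymptotic, and the instability is slow near the threshold. One cycle of the square wave in Remark~\ref{rem:numerical} multiplies the sample size by about $80$. Finite-sample bounds would be needed to turn the thresholds into design advice for a trial of given size.

We have not settled the boundary cases $\ell=\ell_\circ$ and $\ell=\ell_*$. The constant $\ell_\circ$ is characterized and bounded, but we have no formula for it like \eqref{eq:lstar}. For links other than the logistic one, protection below $\ell_*$ is proved only in the setting of Proposition~\ref{prop:pilot}. The corresponding thresholds for doubly adaptive biased coins are also open.

\begin{thebibliography}{99}

\bibitem[Baelde(2026)]{Baelde}
M. Baelde. Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788, 2026.

\bibitem[Bai and Hu(2005)]{BaiHu}
Z.-D. Bai and F. Hu. Asymptotics in randomized urn models. \emph{Annals of Applied Probability}, 15:914--940, 2005.

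\bibitem[Bandyopadhyay and Biswas(2001)]{BandyopadhyayBiswas}
U. Bandyopadhyay and A. Biswas. Adaptive designs for normal responses with prognostic factors. \emph{Biometrika}, 88:409--419, 2001.

\bibitem[Bena\"im(1999)]{Benaim}
M. Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem[Berger and Wang(1992)]{BergerWang}
M. A. Berger and Y. Wang. Bounded semigroups of matrices. \emph{Linear Algebra and its Applications}, 166:21--27, 1992.

\bibitem[Blackwell and Hodges(1957)]{BlackwellHodges}
D. Blackwell and J. L. Hodges. Design for the control of selection bias. \emph{Annals of Mathematical Statistics}, 28:449--460, 1957.

\bibitem[Duan and Hu(2009)]{DuanHu}
L. Duan and F. Hu. Doubly adaptive biased coin designs with heterogeneous responses. \emph{Journal of Statistical Planning and Inference}, 139:3220--3230, 2009.

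\bibitem[Efron(1971)]{Efron}
B. Efron. Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58:403--417, 1971.

\bibitem[Hall and Heyde(1980)]{HallHeyde}
P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Krishnamurthy et~al.(2018)]{Krishnamurthy}
A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. In \emph{Proceedings of the 35th International Conference on Machine Learning}, 2018.

\bibitem[Kundu et~al.(2026)]{KDB}
S. Kundu, M. Dey, and A. Biswas. Randomized adaptive sequential allocation and the limits of bounded exposure to inferior treatments. arXiv:2611.02012, 2026.

\bibitem[Lohmiller and Slotine(1998)]{LohmillerSlotine}
W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34:683--696, 1998.

\bibitem[Margaliot(2006)]{Margaliot}
M. Margaliot. Stability analysis of switched systems using variational principles: an introduction. \emph{Automatica}, 42:2059--2077, 2006.

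\bibitem[Pemantle(1990)]{Pemantle}
R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18:698--712, 1990.

\bibitem[Proschan(1994)]{Proschan}
M. Proschan. Influence of selection bias on type I error rate under random permuted block designs. \emph{Statistica Sinica}, 4:219--231, 1994.

\bibitem[Robertson et~al.(2023)]{Robertson}
D. S. Robertson, K. M. Lee, B. C. L\'opez-Kolkovska, and S. S. Villar. Response-adaptive randomization in clinical trials: from myths to practical considerations. \emph{Statistical Science}, 38:185--208, 2023.

\bibitem[Simon and Simon(2011)]{SimonSimon}
R. Simon and N. R. Simon. Using randomization tests to preserve type I error with response adaptive and covariate adaptive randomization. \emph{Statistics and Probability Letters}, 81:767--772, 2011.

\bibitem[Villar et~al.(2018)]{Villar}
S. S. Villar, J. Bowden, and J. Wason. Response-adaptive designs for binary responses: how to offer patient benefit while being robust to time trends? \emph{Pharmaceutical Statistics}, 17:182--197, 2018.

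\bibitem[Zhang(2014)]{Zhang}
L.-X. Zhang. Response-adaptive randomization: an overview of designs and asymptotic theory. arXiv:1412.1553, 2014.

\end{thebibliography}

\end{document}
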